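# Learning from Mistakes Alone: Optimal Regret under Loss-Proportional Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse Passive Aggressive learning (SPA) keeps an example with probability proportional to its capped hinge loss and discards it otherwise. Its $O(\sqrt T)$ regret bound needs the cap to vanish as $T$ grows, which makes the sampling almost uniform over examples with positive loss. With fixed sampling parameters the same analysis gives $O(T^{2/3})$. We ask whether this slower rate is the price of the sampling rule or of the learner. We first show that no learner predicting with a kernel expansion can beat $T^{2/3}$. We then give a nonlinear learner that obeys the same rule, never sees a correctly classified example, and has expected regret $\tilde O(\sqrt L+1)$ against every bounded-norm multiple kernel classifier of loss at most $L$. More generally, for every nontrivial function class, seeing only one's own mistakes is as good as seeing everything, up to logarithmic factors. The learner hides one random number from the data. Against an adaptive adversary, every learner is forced back to $T^{2/3}$.

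## 1 Introduction

Online multiple kernel learning trains a classifier and selects its kernel in one pass over the data (Hoi et al., 2013). Its cost is governed by the number of examples it stores. Lu et al. (2015) control this number with a simple rule: an example with hinge loss $\ell$ is stored with probability $\min(\alpha,\ell)/\beta$. An example that is not stored has no effect on their single kernel learner, SPA.

The guarantee for this rule is weaker than it first appears. Against a comparator of norm $U$, the $\sqrt T$ bound of Lu et al. assumes $\alpha^3\le\beta U^2/(2T)$. At a fixed ratio $\alpha/\beta$, every loss above $O(T^{-1/2})$ is then sampled at the same rate. For fixed parameters, such as the $\alpha=1$, $\beta=3$ of their experiments, their general bound is of order $T^{2/3}$.

Several lines of work come close to this problem. A learner for separable data can ignore the examples it classifies correctly (Littlestone, 1988). On noisy data, deterministic mistake-driven methods such as Weighted Majority lose a factor of at least two (Littlestone and Warmuth, 1994). The optimal regret bounds for general classes use every example (Ben-David et al., 2009; Rakhlin et al., 2015). Zhang et al. (2013) sample by the derivative of the loss, but need smoothness. Li and Liao (2024) treat multiple kernels and the hinge loss, with a sampling rule of their own and weights updated on every round. In label efficient prediction (Cesa-Bianchi et al., 2005) and apple tasting (Helmbold et al., 2000), feedback does not require a mistake.

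An obvious remedy is to make deliberate mistakes at a small rate $r$ in order to obtain samples. The resulting bound has order $rT+\sqrt{T/r}$, which is again $T^{2/3}$ at best.

In this paper, we determine the best regret attainable under the SPA rule, up to logarithmic factors. We show that $\tilde O(\sqrt T)$ is attainable, with the optimal dependence on the comparator's loss, its norm and the sampling rate. The key idea is to write the clipped hinge loss as an average of smooth losses and to commit to one of them at random. The losses that are expensive to learn are chosen rarely. Two lower bounds explain why the learner must be nonlinear and why the data must not react to it. Our results concern what can be learned from the stored examples, and the general algorithm takes exponential time.

Section 2 formulates the problem and presents the algorithm. Section 3 states its guarantees, Section 4 compares it with other learners through lower bounds, and Section 5 concludes. All proofs are in the supplementary material.

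## 2 Loss-Sampled Online Multiple Kernel Learning

We first describe the feedback model and then the proposed algorithm.

### 2.1 Problem Setting and Preliminaries

Let $(x_1,y_1),\dots,(x_T,y_T)$ be examples in $\mathcal X\times\{-1,+1\}$, with $T\ge3$. Write
$$\ell_t(f)=[1-y_tf(x_t)]_+,\qquad L(f)=\sum_{t=1}^T\ell_t(f),\qquad J=\ln(eT).$$
Fix $0<\alpha\le\min(2,\beta)$ and put $q=\alpha/\beta$.

At round $t$, a *loss-sampled learner* chooses $f_t:\mathcal X\to\mathbb R$. A coin $Z_t$ is then drawn with
$$\Pr(Z_t=1)=\rho(\ell_t(f_t)),\qquad \rho(\ell)=\min(\alpha,\ell)/\beta .$$
If $Z_t=1$, the learner stores $(x_t,y_t)$. Otherwise it sees neither the instance, the label nor the loss. Its regret against $f$ is $\mathbb E[\sum_t\ell_t(f_t)-L(f)]$.

The sequence is fixed in advance, except in Theorem 4(b). There an *adaptive* adversary chooses the $t$-th example knowing $f_s$ and $Z_s$ for $s<t$.

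Given kernels $\kappa_1,\dots,\kappa_m$ with $\kappa_i(x,x)\le1$, the multiple kernel class is
$$\mathcal F_U=\Big\{\sum_i f^i:\ f^i\in\mathcal H_{\kappa_i},\ \sum_i\|f^i\|_{\mathcal H_{\kappa_i}}\le U\Big\}.$$
It contains the ball of radius $U$ for every convex combination of the kernels. A learner is *linear* if each $f_t$ lies in $\mathcal H_{\kappa_1}+\dots+\mathcal H_{\kappa_m}$, with no restriction on its norm. Single kernel SPA is a linear loss-sampled learner.

Let $\mathrm{clip}$ denote projection onto $[-1,1]$. Clipping never increases the hinge loss, so we work with an arbitrary class $\mathcal F$ of $[-1,1]$-valued functions.

The sequential fat-shattering dimension $d(u)$ of $\mathcal F$ (Rakhlin et al., 2015) is the largest depth of a complete binary tree with the following property. Each node carries an instance and a number. Along every path $\sigma\in\{\pm1\}^{d(u)}$, with nodes $(x_j,s_j)$, some $f\in\mathcal F$ satisfies $\sigma_j(f(x_j)-s_j)\ge u$ for all $j$. We set
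$$D(u)=\sup_{v\ge u}v^2d(v).$$

An *expert* maps finite sequences of instances to numbers. We use two known facts, whose proofs are recalled in Appendix A.

**(F1)** For $0<u\le1$ there is a set $\mathcal E(u)$ of at most $(4T/u)^{d(u/2)}$ experts with the following property. For every $f\in\mathcal F$ and every $x'_1,\dots,x'_n$ with $n\le T$, some $e\in\mathcal E(u)$ satisfies $|e(x'_1,\dots,x'_j)-f(x'_j)|\le u$ for all $j\le n$.

**(F2)** The class $\mathrm{clip}(\mathcal F_U)$ has $D(u)\le2U^2\ln(2m)$ for all $u>0$.

### 2.2 Trimmed Hedge with a Random Link

Our learner predicts $\pm1$. Its hinge loss is therefore twice its number of mistakes, and each mistake is stored with probability $q$. It has three components.

**The link.** Predicting $+1$ with probability $(1+z)/2$ reproduces the hinge loss of a score $z\in[-1,1]$ in expectation. Near $z=\pm1$, however, a small change in $z$ changes the sampling probability by a large factor. We replace this map by a random smoother one. Let $G$ be the distribution function of the density $e^{-|r|}/2$. Let $\omega(z)=\ln\frac{1+z}{1-z}$, extended by $\pm\infty$ for $\pm z\ge1$. Define
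$$\psi_a(z)=G\big(J\,\mathrm{clip}(\omega(z)-a)\big),$$
$$\mathrm{err}_a(z,-1)=\psi_a(z),\qquad \mathrm{err}_a(z,+1)=1-\psi_a(z).$$
The shift $a$ is drawn from the density
$$\mu=\varphi-\varphi''/J^2,\qquad \varphi(a)=e^a/(1+e^a)^2 .$$

**The tree.** Given $a$ and a trimming level $\delta\in(0,1/4]$, set
$$\lambda_a=6Je^{|a|},\quad K=\lceil\log_2(1/\delta)\rceil,\quad u_k=\frac{2^{-k}}{12\lambda_a},\quad\gamma_k=\frac{4^k\delta}{3(K+1)}.$$
The root has depth $0$, and its children are the pairs $(b,e_0)\in\{0,a\}\times\mathcal E(u_0)$. A node of depth $k\in\{1,\dots,K\}$ has one child for each $e_k\in\mathcal E(u_k)$.

A leaf $w=(b,e_0,\dots,e_K)$ scores an instance $x$ as follows. Each expert is applied to the stored instances followed by $x$. Let $z_0$ be the output of $e_0$. Let $z_k$ be the point of $[z_{k-1}-3u_k,\,z_{k-1}+3u_k]$ nearest to the output of $e_k$. The score is $z_w(x)=z_K$, and we write $b(w)$ for the leaf's shift $b$.

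Each leaf has a value $V_w$. A node $v$ of depth $k$ with $N_k$ children has
$$V_v=-\frac1{\gamma_k}\ln\Big(\frac1{N_k}\sum_{c\text{ child of }v}e^{-\gamma_kV_c}\Big),\qquad \pi(c\mid v)\propto e^{-\gamma_kV_c}.\tag{1}$$
Descending from the root defines a distribution $\pi$ on the leaves. Trees of Hedge learners over covers are due to Cesa-Bianchi et al. (2017), and recursion (1) is that of nested exponential weights (Martin et al., 2022).

**The trimmed mean.** For a random variable $X$ with quantile function $X(s)$, let
$$\mathrm{tm}_\delta(X)=\frac1{1-2\delta}\int_\delta^{1-\delta}X(s)\,ds .$$
We combine the leaves by this mean. Its role resembles that of truncating small probabilities in small-loss bandit algorithms (Allenberg et al., 2006; Allen-Zhu et al., 2018).

> **Algorithm 1: Trimmed Hedge with a Random Link (THRL)**
>
> **Input:** class $\mathcal F$, horizon $T$, parameter $\varepsilon\in[1/T,1]$.
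>
> **Initialization:** Draw $a\sim\mu$. If $|a|>\ln(1/\varepsilon)$, reset $a=0$. Set $\delta=\varepsilon e^{|a|}/4$, build the tree, and set all $V_w=0$.
>
> **For** $t=1,\dots,T$:
> 1. Compute $\pi$ by (1). Let $p_t(x)=\mathrm{tm}_\delta\big(\psi_{b(w)}(z_w(x))\big)$, where $w\sim\pi$.
> 2. Draw $\xi_t$ uniformly from $[0,1]$. Set $f_t(x)=+1$ if $\xi_t\le p_t(x)$, and $f_t(x)=-1$ otherwise.
> 3. If $Z_t=1$, let $A_t=p_t(x_t)$ when $y_t=-1$, and $A_t=1-p_t(x_t)$ when $y_t=+1$. Add $X_w=\mathrm{err}_{b(w)}(z_w(x_t),y_t)/A_t$ to each $V_w$, and append $x_t$ to the stored instances.

## 3 Theoretical Analysis

We begin with one lemma on the link and one on the update, and then combine them. All constants hidden in $O(\cdot)$ are absolute.

**Lemma 1.** *The function $\mu$ is a probability density with $\mu(a)\le2e^{-|a|}$. For $y\in\{\pm1\}$:*

1. *$\ln\mathrm{err}_a(\cdot,y)$ is $\lambda_a$-Lipschitz on $\mathbb R$;*
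2. *$\int\mathrm{err}_a(z,y)\mu(a)\,da\le(1-yz)/2+1/T$ for $|z|\le1$;*
3. *$\mathrm{err}_0(z,y)\le1-yz+1/T$ for $|z|\le1$.*

**Remark.** The steepness of $\psi_a$ grows like $e^{|a|}$, while its probability decays like $e^{-|a|}$. The average steepness over the shifts we use is therefore polylogarithmic. Randomized multilevel estimators balance cost and probability in a similar way (Rhee and Glynn, 2015).

**Lemma 2.** *Let $X_w\ge0$ satisfy $\mathrm{tm}_\delta(X)=1$ under $\pi$. Suppose that $X_w\le\exp(2^{-k})X_{w'}$ whenever $w,w'$ lie below a common node of depth $k\ge1$. Then adding $X_w$ to every $V_w$ raises the value of the root by at least $1-2\delta$.*

**Remark.** The importance weight $1/A_t$ may be very large, yet the lemma has no variance term. What trimming gains on the upper tail pays for the second-order cost at all levels of the tree.

**Theorem 1.** *Let $\varepsilon\in[1/T,1]$ and $D=D(\varepsilon/(1200J))<\infty$. For every sequence and every $f\in\mathcal F$, THRL satisfies*
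$$\mathbb E\sum_{t=1}^T\ell_t(f_t)\le(1+14J\varepsilon)L(f)+O\Big(\frac{J^6(1+D)}{q\varepsilon}\Big).$$
*The expected number of stored examples is $q/2$ times the left side.*

Next we specialize the bound to multiple kernels and show that it is tight.

**Theorem 2.** *(a) Let $U\ge1$ and $0<\bar L\le2T$. For a suitable $\varepsilon$, the regret of THRL against every $f\in\mathcal F_U$ with $\min(L(f),2T)\le\bar L$ is*
$$O\Big(J^{7/2}\,U\sqrt{\bar L\ln(2m)/q}+J^6U^2\ln(2m)/q\Big).$$

*(b) Let $U\ge2$ and $4U^2/q\le\bar L\le2T$, and take the linear kernel on the unit sphere of $\ell_2$. Every loss-sampled learner has regret at least $U\sqrt{\bar L/q}/23$ on some sequence, against some $f\in\mathcal F_U$ with $L(f)\le\bar L$.*

**Remark.** With $\bar L=2T$, part (a) gives $\tilde O(U\sqrt{\beta T/\alpha})$. This is the rate of Lu et al. without their condition $\alpha^3\le\beta U^2/(2T)$. It holds against all kernel combinations. Their multiple kernel bound concerns the best single kernel and multiplies its loss by a factor larger than one.

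The phenomenon is not special to kernels. Let $R_T(\mathcal F)$ be the minimax regret against $\mathcal F$ for a learner that sees every example.

**Theorem 3.** *Suppose that two functions in $\mathcal F$ differ by at least $1$ at some point. Then the minimax regret of loss-sampled learners lies between $R_T(\mathcal F)$ and $O(J^5/q)\,R_T(\mathcal F)$.*

**Remark.** At $q=1$, THRL sees exactly its own mistakes. Theorem 3 thus extends the classical observation that correct rounds can be ignored from separable data to arbitrary data, at a polylogarithmic price.

## 4 Comparison with Other Learners

THRL differs from SPA in being nonlinear and in relying on a hidden random shift. The next theorem shows that the improvement is lost if the learner must be linear, or if the data can react to its past classifiers.

**Theorem 4.** *Let $U\ge3$, $\beta\ge1$ and $T\ge\beta U^2$, and take the linear kernel on the unit sphere of $\ell_2$. Regret at least $(\beta U^2)^{1/3}T^{2/3}/160$ against some $f\in\mathcal F_U$ can be forced*

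*(a) on every linear loss-sampled learner, even a randomized one, by a fixed sequence;*

*(b) on every loss-sampled learner, by an adaptive adversary.*

**Remark.** The proof of Lemma 1 of Lu et al. bounds the regret of SPA by $U^2/(2\eta)+\eta\beta T/\min(\alpha,\sqrt{\beta\eta})$ for any step size $\eta>0$. The best $\eta$ gives $O(U\sqrt{T/q}+(\beta U^2)^{1/3}T^{2/3})$. In the range covered by Theorems 2(b) and 4(a), SPA is therefore minimax optimal among linear learners up to a constant factor.

**Table 1.** Worst-case regret for fixed $\alpha$, $\beta$ and $U$.

| Loss-sampled learner | Sequence | Regret | Source |
|---|---|---|---|
| SPA | fixed | $O(T^{2/3})$ | Lu et al. (2015) |
| any linear learner | fixed | $\Omega(T^{2/3})$ | Theorem 4(a) |
| any learner | adaptive | $\Omega(T^{2/3})$ | Theorem 4(b) |
| **THRL** | fixed | $\tilde O(\sqrt T)$ | Theorem 2(a) |
| any learner | fixed | $\Omega(\sqrt T)$ | Theorem 2(b) |

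## 5 Conclusions

On a fixed sequence and at a constant sampling rate, loss-proportional sampling costs only logarithmic factors in expected regret. The rate $T^{2/3}$ is instead the price of predicting with a kernel expansion, or of facing an adaptive adversary. Our upper bounds hold in expectation, and we have not optimized their logarithmic factors. Whether a polynomial-time learner can beat $T^{2/3}$ under this rule remains open.

## Supplementary Material

### Appendix A: The Two Known Facts

**(F1).** We follow Ben-David et al. (2009) and Rakhlin et al. (2015). Let $\dim$ denote the fat-shattering dimension at scale $u/2$, with $\dim\emptyset=-1$. Cover $[-1,1]$ by at most $3/u$ consecutive half-open bins of length $u$. For nonempty $\mathcal V\subseteq\mathcal F$ and an instance $x$, let $\mathcal V_i$ consist of the $f\in\mathcal V$ with $f(x)$ in bin $i$.

Two non-adjacent bins cannot both have $\dim\mathcal V_i=\dim\mathcal V$, since their trees could be joined under a root $x$. So some number $z(\mathcal V,x)$ is within $u$ of every point of every such bin.

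An expert is specified by a list of at most $d(u/2)$ pairs (step, bin), and starts with $\mathcal V=\mathcal F$. At a listed step it outputs the midpoint of the listed bin $i$ and replaces $\mathcal V$ by $\mathcal V_i$. At other steps it outputs $z(\mathcal V,x)$, or $0$ if $\mathcal V$ is empty.

To track $f$, list the steps where $z(\mathcal V,x)$ would be off by more than $u$, together with the bin of $f(x)$. Each such step lowers $\dim\mathcal V$ and keeps $f\in\mathcal V$, so there are at most $d(u/2)$ of them. The number of lists is at most $(1+3T/u)^{d(u/2)}$.

**(F2).** Suppose the clipped class shatters a tree of depth $d$ at scale $u$. Then $s_j\pm u\in[-1,1]$ at every node, so $\mathcal F_U$ shatters the same tree. Averaging over a uniform path gives
$$du\le U\,\mathbb E\max_i\|W_i\|,\qquad W_i=\sum_j\sigma_j\kappa_i(x_j,\cdot).$$
Convexity of $r\mapsto\cosh\sqrt r$ gives, as in Pinelis (1994),
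$$\tfrac12\big(\cosh\|w+v\|+\cosh\|w-v\|\big)\le\cosh\|w\|\cosh\|v\|.$$
Hence $\mathbb E\cosh(\tau\|W_i\|)\le e^{d\tau^2/2}$ for all $\tau>0$. Therefore
$$\mathbb E\max_i\|W_i\|\le\inf_{\tau>0}\frac{\ln(2m)+d\tau^2/2}{\tau}=\sqrt{2d\ln(2m)},$$
and $u^2d\le2U^2\ln(2m)$. ∎

### Appendix B: Proof for Lemma 1

We have $\varphi''=\varphi(1-6\varphi)$ and $0<\varphi\le\min(1/4,e^{-|a|})$. Thus $|\varphi''|\le\varphi$ and $0\le\mu\le2e^{-|a|}$. Since $\int\varphi''=0$, we also have $\int\mu=1$.

*Part 1.* By symmetry of $G$,
$$\mathrm{err}_a(z,y)=G\big(-yJ\,\mathrm{clip}(\omega(z)-a)\big).$$
The function $\ln G$ is $1$-Lipschitz. The map $z\mapsto\mathrm{clip}(\omega(z)-a)$ is continuous, and constant on each side of the interval where $|\omega(z)-a|\le1$. On that interval its derivative is $1+\cosh\omega(z)\le2e^{|a|+1}\le6e^{|a|}$.

*Part 2.* Removing the clipping changes $\mathrm{err}_a$ by at most $e^{-J}/2\le1/T$. Let $a\sim\mu$, and let $r$ be independent with density $(J/2)e^{-J|r|}$. The characteristic function of $r$ is $(1+\tau^2/J^2)^{-1}$. That of $a$ is $1+\tau^2/J^2$ times that of $\varphi$. So $a+r$ has density $\varphi$, and
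$$\int G\big(J(\omega(z)-a)\big)\mu(a)\,da=\Pr\big(a+r\le\omega(z)\big)=\frac{1+z}2 .$$
This proves the claim for $y=-1$. Taking complements proves it for $y=+1$.

*Part 3.* Put $h=y\omega(z)$, so that $1-yz=2/(1+e^h)$. If $h\le0$, this is at least $1$. If $h\ge0$, it is at least $e^{-h}\ge G(-Jh)$. Clipping again adds at most $1/T$. ∎

### Appendix C: Proof for Lemma 2

All expectations here are under $\pi$ before the update. Set
$$Q=\min\{X(1-\delta),\,2/\delta\},\qquad Y_w=\min(X_w,Q).$$

*Step 1: two moment bounds.* We claim that
$$\mathbb EY\ge1-2\delta+\delta Q/2,\qquad\mathbb EY^2\le3Q.\tag{2}$$
The quantile function of $Y$ equals $Q$ on $(1-\delta,1)$. If $Q=X(1-\delta)$, then $\mathbb EY\ge(1-2\delta)+\delta Q$. Otherwise $Q=2/\delta$, and $\mathbb EY\ge\delta Q=1+\delta Q/2$. This proves the first bound.

For the second, $\mathrm{tm}_\delta(X)=1$ forces $X(s)\le1$ for $s<\delta$. So $\mathbb EY\le\delta+(1-2\delta)+\delta Q\le3$, and $\mathbb EY^2\le Q\,\mathbb EY\le3Q$.

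*Step 2: one node.* By (1), the increments $I_v$ of the values satisfy
$$I_v=-\frac1{\gamma_k}\ln\sum_c\pi(c\mid v)e^{-\gamma_kI_c},$$
with $I_w=X_w$ at the leaves. Let $I'_v$ solve the same recursion with $I'_w=Y_w$. The recursion is monotone, so $I_v\ge I'_v$.

Let $\underline Y_v$ be the minimum of $Y$ over the leaves below $v$. Induction and Jensen's inequality give $\underline Y_v\le I'_v\le\mathbb E[Y\mid v]$.

If $v$ has depth $k$, every leaf $w$ below it satisfies $Y_w-\underline Y_v\le2^{-k}Y_w$. This is trivial for $k=0$. For $k\ge1$, truncation preserves the ratio hypothesis, so $\underline Y_v\ge\exp(-2^{-k})Y_w\ge(1-2^{-k})Y_w$. Hence each child $c$ of $v$ satisfies
$$0\le I'_c-\underline Y_v\le2^{-k}\,\mathbb E[Y\mid c].$$
For any random variable $W\ge0$,
$$-\ln\mathbb Ee^{-\gamma W}\ge1-\mathbb Ee^{-\gamma W}\ge\gamma\,\mathbb EW-\tfrac{\gamma^2}2\mathbb EW^2.$$
Applying this to $W=I'_c-\underline Y_v$ gives
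$$I'_v\ge\sum_c\pi(c\mid v)I'_c-\frac{\gamma_k4^{-k}}2\,\mathbb E[Y^2\mid v].$$

*Step 3: all levels.* Average over the nodes of each depth and sum over $k=0,\dots,K$. Since $\sum_k\gamma_k4^{-k}=\delta/3$, the bounds (2) give
$$I'_{\rm root}\ge\mathbb EY-\frac\delta6\,\mathbb EY^2\ge1-2\delta.\qquad∎$$

### Appendix D: Proof for Theorem 1

Fix $f$, and write $L=L(f)$ and $M_b=\sum_t\mathrm{err}_b(f(x_t),y_t)$. Define $A_t$ as in Algorithm 1 on every round, stored or not. Given the past, $A_t>0$ is the probability of a mistake, and $Z_t=1$ has probability $qA_t$. This proves the claim about stored examples. Let $\hat M$ be the number of mistakes.

*Step 1: a fixed shift.* Condition on $a$. We first check the hypotheses of Lemma 2 on a stored round. The trimmed mean commutes with $P\mapsto1-P$ and with positive scaling, so $\mathrm{tm}_\delta(X)=1$.

Leaves below a node of depth $k\ge1$ share $b$ and $z_{k-1}$. Their scores lie within $3\sum_{j\ge k}u_j\le6u_k$ of $z_{k-1}$. By Lemma 1 and $\lambda_0\le\lambda_a$, their values of $\ln X_w$ differ by at most $12\lambda_au_k=2^{-k}$.

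The root starts at value $0$, and (1) gives $V_v\le V_c+(\ln N_k)/\gamma_k$ for each child $c$. So at the end of the run every leaf satisfies
$$(1-2\delta)\sum_tZ_t\le V_{\rm root}\le V_w+\Pi_a,\qquad\Pi_a=\sum_{k=0}^K\frac{\ln N_k}{\gamma_k}.$$

Fix $b\in\{0,a\}$. By (F1), choose experts $e_k$ that track $f$ to within $u_k$ on the stored instances. Since $u_{k-1}+u_k=3u_k$, none of their outputs is moved when the score is formed. The leaf $(b,e_0,\dots,e_K)$ is thus within $u_K$ of $f$ on every stored round. As $\lambda_au_K\le\delta/12$, Lemma 1 gives
$$(1-2\delta)\sum_tZ_t\le e^{\delta/12}\sum_t\frac{Z_t}{A_t}\,\mathrm{err}_b(f(x_t),y_t)+\Pi_a .$$

This inequality holds on every run and no longer involves the chosen leaf. Take expectations, divide by $q(1-2\delta)$, and use $e^{\delta/12}/(1-2\delta)\le1+5\delta$ for $\delta\le1/4$. We obtain
$$\mathbb E[\hat M\mid a]\le(1+5\delta)\min(M_a,M_0)+\frac{2\Pi_a}q\le M_a+5\delta M_0+\frac{2\Pi_a}q.\tag{3}$$

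*Step 2: the penalty.* We have $K+1=O(J)$ and $u_K\ge\delta/(24\lambda_a)=\varepsilon/(576J)$. Thus $\ln(4T/u_k)=O(J)$, and every $u_k/2$ exceeds $\varepsilon/(1200J)$. Hence
$$d(u_k/2)\le4D/u_k^2=576\cdot4^k\lambda_a^2D.$$
By (F1), $\ln N_k=O(4^k\lambda_a^2J(1+D))$, and so
$$\Pi_a=O\Big(\frac{J^3\lambda_a^2(1+D)}\delta\Big)=O\Big(\frac{J^5(1+D)e^{|a|}}\varepsilon\Big).$$

*Step 3: averaging over the shift.* The shift is reset with probability at most $4\varepsilon$. Also $\mathbb Ee^{|a|}\le1+4\ln(1/\varepsilon)\le4J$, so $\mathbb E\delta\le J\varepsilon$. The sequence does not depend on $a$, so Lemma 1 gives
$$M_0\le L+1,\qquad\mathbb EM_a\le L/2+1+4\varepsilon(L+1).$$
Substituting into (3) and using $J\ge2$,
$$\mathbb E\hat M\le\frac L2+1+7J\varepsilon(L+1)+O\Big(\frac{J^6(1+D)}{q\varepsilon}\Big).$$
The learner's hinge loss is $2\hat M$, which proves the theorem. ∎

### Appendix E: Proof for Theorem 2

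**(a)** Let $\Lambda=U^2\ln(2m)/q$. Run THRL on $\mathrm{clip}(\mathcal F_U)$ with $\varepsilon=\min\{1,J^{5/2}\sqrt{\Lambda/\bar L}\}$, which is at least $1/T$. The clipped comparator has loss at most $\min(L(f),2T)\le\bar L$. By Theorem 1 and (F2), the regret is $O(J\varepsilon\bar L+J^6\Lambda/\varepsilon)$. If $\varepsilon<1$, this is $O(J^{7/2}\sqrt{\Lambda\bar L})$. If $\varepsilon=1$, then $\bar L\le J^5\Lambda$ and it is $O(J^6\Lambda)$.

**(b)** Let $\mathbf e_0,\mathbf e_1,\dots$ be orthonormal. Set
$$d=\lfloor U^2\rfloor-1\ge U^2/2,\qquad n=\Big\lfloor\frac{\bar L}{2d}\Big\rfloor\ge\max\Big\{\frac1q,\frac{\bar L}{4d}\Big\},\qquad s=\frac1{4\sqrt{qn}}\le\frac14.$$
Draw independent uniform signs $\sigma_1,\dots,\sigma_d$. Block $j$ shows $\mathbf e_j$ for $n$ rounds, with independent labels of mean $s\sigma_j$. The remaining rounds show $(\mathbf e_0,+1)$. The comparator $\mathbf e_0+\sum_j\sigma_j\mathbf e_j$ has norm at most $U$ and loss at most $2dn\le\bar L$.

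Since $\rho\le q$, the learner can be simulated by one that receives each example independently with probability $q$. For that learner, the observations under $\sigma_j=+1$ and $\sigma_j=-1$ have Kullback–Leibler divergence at most
$$qns\ln\frac{1+s}{1-s}\le3qns^2=\frac3{16}.$$
By Pinsker's inequality, $\mathbb E[\sigma_j\,\mathrm{clip}(f_t(\mathbf e_j))]\le1/2$.

In each round of a block, the learner's expected loss is therefore at least $1-s/2$, while the comparator's is $1-s$. The expected regret is at least
$$\frac{dns}2\ge\frac1{16}\sqrt{d\bar L/q}\ge\frac U{23}\sqrt{\bar L/q}.$$
Some realization of the signs and the sequence attains this bound. ∎

### Appendix F: Proof for Theorem 3

Write $R=R_T(\mathcal F)$. A learner that sees everything can simulate a loss-sampled one, which gives the lower bound.

For the upper bound we use the standard inequality
$$R\ge\frac u2\sqrt{T\min(d(u),T)}.\tag{4}$$
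To recall its proof, let $n=\min(d(u),T)\ge1$ and descend $n$ levels of a shattered tree. Show each node $\lfloor T/n\rfloor$ times with uniform random labels, and branch by the sign of their sum $S_j$. Leftover rounds also get uniform labels. Any learner has expected loss at least $T$. The function attached to the path has expected loss at most $T-u\sum_j\mathbb E|S_j|$. Khintchine's inequality gives $\mathbb E|S_j|\ge\sqrt{\lfloor T/n\rfloor/2}\ge\sqrt{T/(4n)}$, which proves (4).

The hypothesis gives $d(1/2)\ge1$, so $R\ge\sqrt T/4$. For $u\ge3R/T$, inequality (4) forces $d(u)<T$, and hence $u^2d(u)\le4R^2/T$. Together these give $1+D(3R/T)\le20R^2/T$.

Set $\varepsilon=3600JR/T$, which is at least $1/T$. If $\varepsilon>1$, any $\pm1$-valued learner has regret at most $2T=O(JR)$. Otherwise Theorem 1, with $L(f)\le2T$, bounds the regret by $O(J^2R+J^5R/q)$. ∎

### Appendix G: Proof for Theorem 4

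Both parts use the parameters
$$\Delta=\tfrac14(\beta U^2/T)^{1/3}\le\tfrac14,\qquad n=\lceil\beta/(4\Delta)\rceil,\qquad d=\lfloor T/n\rfloor.$$
They satisfy $n\Delta\le\beta/2$, $n\le T$, $dn\ge T/2$ and $d\le4\Delta T/\beta$. Define the unit vectors
$$x_{j,\pm}=\tfrac{1-\Delta}2\,\mathbf e_0\pm\nu\,\mathbf e_j,\qquad\nu^2=1-\tfrac{(1-\Delta)^2}4\ge\tfrac34.$$
Draw independent uniform signs $\sigma_1,\dots,\sigma_d$, and let $f_\sigma=2\mathbf e_0+(\Delta/\nu)\sum_j\sigma_j\mathbf e_j$. Then
$$f_\sigma(x_{j,\sigma_j})=1,\qquad f_\sigma(x_{j,-\sigma_j})=1-2\Delta,$$
$$\|f_\sigma\|^2\le4+\tfrac43\Delta^2d\le4+U^2/12\le U^2.$$

There are $d$ blocks, each of at most $n$ rounds. Afterwards we show $(\mathbf e_0,+1)$, on which $f_\sigma$ has no loss. Fix a block $j$. Let $r$ be its expected regret, and put $g_{t,\pm}=[1-f_t(x_{j,\pm})]_+$.

We show in both cases that $r\ge n\Delta/20$. Summing over blocks gives $\Delta T/40$, which is the claimed bound. We then fix $\sigma$ by averaging, and in part (a) also the sequence.

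**(a)** Each block has exactly $n$ independent rounds. With probability $1/2$, a round is a *probe* $(x_{j,\sigma_j},+1)$. Otherwise it is an *anchor*. An anchor has instance $\mathbf e_0/2\pm(\sqrt3/2)\mathbf e_{d+1}$ with a uniform sign, and an independent label that is $+1$ with probability $3/4$.

The comparator has no loss on probes and expected loss $1/2$ on anchors. Let $c=f_t(\mathbf e_0)/2$. By linearity of $f_t$ and Jensen's inequality, the learner's expected loss on an anchor is at least
$$\tfrac34[1-c]_++\tfrac14[1+c]_+\ge\tfrac12+\tfrac14|c-1|.$$
Given $f_t$ and $\sigma_j$, the expected regret of the round is thus at least
$$|c-1|/8+g_{t,\sigma_j}/2\ge0.\tag{5}$$
Linearity also gives
$$g_{t,+}+g_{t,-}\ge2[1-(1-\Delta)c]_+\ge2[\Delta-|c-1|]_+.$$
So for any fixed $f_t$, the average of (5) over $\sigma_j=\pm1$ is at least $\Delta/8$.

Couple the runs with $\sigma_j=+1$ and $\sigma_j=-1$ by sharing all other randomness. They use the same classifiers until one of them stores a probe of block $j$. A round stores a probe with conditional probability at most $g_{t,\sigma_j}/(2\beta)$. By (5) and a union bound over both runs, they separate with probability at most $2r/\beta$. Therefore
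$$r\ge(1-2r/\beta)\,n\Delta/8 .$$
Either $r>\beta/4\ge n\Delta/2$, or this inequality gives $r\ge n\Delta/16$.

**(b)** With probability $3/4$, a round shows $(x_{j,\sigma_j},+1)$. Otherwise it shows $(x_{j,\pm},-1)$ with a uniform sign. Let $H_t=g_{t,+}+g_{t,-}$. The adversary ends the block after the first round at which one of the following holds:

- the block has lasted $n$ rounds;
- the sum of $H_t$ over the block has reached $\beta/4$;
- a positive example of the block has been stored.

The comparator's expected loss per round is $1/2-\Delta/4$. Since $[1+z]_+\ge2-[1-z]_+$, the learner's is at least $\frac34g_{t,\sigma_j}+\frac12-H_t/8$.

Condition on the learner's randomness and on all earlier blocks. Within the current block, condition also on the past labels, negative instances and coins $Z_s$. This determines $f_t$ and whether the block is still running. While it is running, the likelihood of $\sigma_j=\pm1$ is proportional to
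$$\prod_{s:\,y_s=+1}\big(1-\rho(g_{s,\pm})\big),$$
where $s$ ranges over the past rounds of the block. This product lies in $[3/4,1]$ because $\sum_sH_s<\beta/4$. Each sign thus has conditional probability at least $1/3$. The conditional expected regret of the round is therefore at least $H_t/8+\Delta/4$.

Let $N$ be the expected length of the block and $\Gamma$ the expected sum of $H_t$ over it. We have shown that $r\ge\Gamma/8+\Delta N/4$. The three stopping events have probabilities at most $N/n$, $4\Gamma/\beta$ and $\Gamma/\beta$. One of them always occurs, so $N/n+5\Gamma/\beta\ge1$. It follows that
$$r\ge\min\{n\Delta/4,\ \beta/40\}\ge n\Delta/20.\qquad∎$$
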